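# A Length Driven Approach for Exact Mining of Deterministic Structured Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency guarantees for workflow mining usually restrict duplicate actions, or assume that different nodes are easy to tell apart statistically. We show that hierarchical structure can replace both assumptions. We consider sequential deterministic workflows whose choices are independent and have probabilities bounded below by a constant. Let $N$ bound the size of the workflow, the expected running time from any node, and the inverse probability of visiting any node.

We propose the algorithm WILT (Workflow Inference from Lengths of Traces). If the target is built from sequences, branches and while loops, with any nesting depth and any duplicates, then with high probability WILT recovers a control flow with exactly the target's traces in time $N^{O(\log N)}$. Unstructured fragments cost a further factor $2^{O(\kappa^2)}$, where $\kappa$ bounds their total size around any one node. WILT also learns a sound and almost complete predictor of the dataflow in time $N^{O(\kappa+\log N)}$. For $\kappa\le\sqrt N$ this exponent matches a statistical query lower bound.

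## 1 Introduction

People reuse the same operations in many parts of a procedure. A log of their work names the action performed at each step, but not the place in the procedure to which the step belongs. Recovering these places is a central difficulty of workflow mining. If too many occurrences of an action are identified, the learned workflow allows wrong behavior. If too few are, it only repeats the examples.

Yaman, Oates and Burstein [2009] addressed this problem with the algorithm WIT, which merges occurrences that have the same context. WIT is sound and complete for *witty* workflows, a class with reversible control flow. It needs well chosen examples, however: on random executions it can require exponentially many (Section 6). Its authors also decomposed the learned workflow into a hierarchy, and suggested that the hierarchy might itself reveal contexts.

We prove that it does, even when the learner is told nothing about the hierarchy. Our targets are sequential and deterministic, and their choices are independent with probabilities bounded below by a constant. If a target is built from sequences, branches and while loops, its set of traces can be recovered exactly from random executions. The time is quasi-polynomial in its size, its expected running times, and the inverse probability of its rarest node. Reversibility is not needed, and neither duplicates nor depth are limited. The result extends to arbitrary control flow at a cost that depends on the size of the unstructured fragments.

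Our approach rests on the expected number of steps that remain. This quantity is larger everywhere inside a subprocess than at its exit, so its record lows outline the subprocesses that are still running. We use this outline as the context of a step. The context can miss some enclosing decisions, but in a structured workflow it misses only logarithmically many, however deep the nesting is. The algorithm can therefore search for them.

## 2 Definitions

We use the sequential workflows of [Yaman *et al.*, 2009]. A *control flow* is a directed graph in which every node lies on a path from the start node to the end node, and the end has no successor. Every node has an action. Start and end have actions of their own, while other actions may be shared freely. The control flow is *deterministic* if the successors of each node have distinct actions. A witty workflow must be deterministic, must satisfy the same condition for predecessors, and must satisfy a condition on its dataflow.

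A *dataflow* is a set of arcs $(u,v)$ labeled $o\Rightarrow i$, where $o$ is an output of $u$ and $i$ is an input of $v$. There is at most one arc from a given node into a given input. An input receives its value from the most recent earlier execution of a node that has an arc into it, if there is one.

The control arcs leaving each node carry probabilities. A *random execution* is a random walk from start to end. It records the sequence of actions, called the *trace*, and the data dependencies between its steps. It does not record nodes. By determinism, a prefix $a_0\dots a_t$ of a trace corresponds to a unique path $v_0,\dots,v_t$. We write $h(u)$ for the expected number of arcs traversed from $u$ to the end.

**Definition 1** *Fix a constant $0<\gamma\le 1/2$. A deterministic workflow is $N$-bounded if*

- *it has at most $N$ nodes and at most $N$ parameters per action,*
- *every control arc has probability at least $\gamma$, and*
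- *every node $u$ has $h(u)\le N$ and is visited with probability at least $1/N$.*

Constants in $O(\cdot)$ depend only on $\gamma$.

A *frame* is a directed graph with an entry vertex and a separate exit, in which every vertex lies on a path from entry to exit. Each vertex other than the exit is a node or a *composite*. A composite has one outgoing arc and stands for another frame. A *decomposition* of a control flow is a tree of frames that yields the control flow when every composite is replaced by its frame. The exit of the root is the end node. Four kinds of frames are *regular*:

- A *step* is one node with one arc, which goes to the exit.
- A *sequence* is a path of composites.
- A *branch* is entered at a node, its *head*, that has two or more arcs. Each arc reaches the exit directly or through a composite of its own.
- A *loop* is entered at a head that has two arcs. One goes to the exit. The other returns to the head, directly or through a composite.

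The *cost* of a frame is the number of arcs leaving its own nodes.

**Definition 2** *A workflow has irregularity at most $\kappa$ if it has a decomposition in which the irregular frames on each root-to-leaf chain have total cost at most $\kappa$. It is structured if $\kappa=0$.*

For example, a loop that is tested after its body is an irregular frame of cost 2. Every $N$-bounded workflow has irregularity at most $N/\gamma$, so we assume $\kappa\le N/\gamma$. The learner receives $\gamma$, $N$, $\kappa$, the list of actions, and independent random executions.

**Example 1** *Let $W_0$ be a step. Let $W_{j+1}$ be a loop that continues with probability $2/3$ and whose body is a fair branch between $W_j$ and a step. Four action names make $W_d$ deterministic, and it is structured and $O(d^2)$-bounded. Each run of $W_{j+1}$ runs $W_j$ a geometric number of times with mean 1, so $W_0$ is reached with probability $1/(d+1)$. Thus Definition 1 permits nesting of polynomial depth.*

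## 3 WILT Algorithm

WILT has three steps: *context inference*, *step generalization* and *merging*. The first two alternate over prefixes of growing length and produce a predictor. The third turns the predictor into a workflow.

### 3.1 Context Inference

Given an accuracy $\varepsilon$, put $T=2N\lceil\log_2(2/\varepsilon)\rceil$, $K=2/\gamma$ and $Q=2T/\gamma$. WILT draws $\xi$ uniformly from $[0,1)$. The *level* of a node is
$$g(u)=\lfloor Kh(u)+\xi\rfloor .$$
The *profile* of $u$ lists its action and level. For each successor, reached with probability $p$, it also lists that successor's action, its level, and $\lfloor Qp+\xi\rfloor$.

Write $u\succeq w$ if every path from $u$ to the end contains $w$.

**Lemma 1** *Let $u\succeq w$. On any path from $u$, every node $z$ before the first visit to $w$ satisfies $z\succeq w$ and $g(z)>g(w)$. Hence the first node of level at most $g(w)$ is $w$.*

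*Proof.* A path from $z$ to the end that avoids $w$ would give one from $u$. So $z\succeq w$, and $h(z)$ equals $h(w)$ plus the expected time to reach $w$, which is at least 1. ∎

Consider a prefix $a_0\dots a_t$ whose profiles at positions $0,\dots,t-1$ are known. For $t\ge1$ these give the levels $g_0,\dots,g_t$.

- Position $i$ is an *anchor* if $g_i<g_j$ for all $j>i$. In particular $t$ is an anchor.
- The *link* of an anchor consists of the anchor and the positions between it and the previous anchor. The first link starts at position 0. No position of a link has a lower level than its anchor.
- An anchor $i$ is *open* if, for some $i<j<t$, the node $v_j$ has a successor of level below $g_i$.
- An anchor is *fresh* if it is open and no other position of its link has the same level.

The *context* of the prefix lists the anchors in order. For each it gives the level, whether the anchor is fresh, and the next action, if any. It does not give the positions.

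**Example 2** *For the levels $9,5,8,5,7,12,10$, the anchors are the positions $3,4,6$. The links are $\{0,1,2,3\}$, $\{4\}$ and $\{5,6\}$.*

A *guide* supplies what the context misses. A guide of size $r$ has at most $r$ states, each carrying a level, at most $r$ transitions $(q,a,q')$, and at most $r$ demands $(l,q,q')$.

To *seek* a state $q$ from position $p$ is to move to the first position $p'\ge p$ whose level is at most that of $q$, and to enter $q$. From state $q_1$ at position $p$, we may use a transition $(q_1,a_{p+1},q_2)$ and seek $q_2$ from $p+1$. The demand $(l,q,q')$ is *met* if, after seeking $q$ from the first position of the $l$-th link, some sequence of such moves finishes at the anchor of that link in state $q'$.

A *region* is the set of prefixes of length $t$ that have a given context and meet all demands of a given guide of size $r$. WILT uses the value $r=O(\kappa+\log N)$ of Lemma 3. For $t=0$ there is one prefix and one region.

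### 3.2 Step Generalization

This step estimates a function $\varphi$ on a set $X$ of prefixes of length $t$. Each sample execution that begins with some $x\in X$ supplies a label whose conditional mean is $\varphi(x)$. We write avg$(R)$ for the average label of the sample prefixes in $R$.

**Algorithm 1** $Estimate(x,\mathcal R)$

Inputs: a prefix $x\in X$, a family $\mathcal R$ of subsets of $X$, a labeled sample, thresholds $m_0$ and $\eta$.
```
if some R, R' containing x share fewer than m0 sample prefixes then
    abstain
Find R containing x such that
    |avg(R ∩ R') − avg(R)| ≤ 2η for every R' containing x.
return avg(R), or abstain if there is no such R
```

**Lemma 2** *Suppose the labels have conditional variance at most $2N^2$, $|\mathcal R|\le B$, and every $x\in X$ lies in some $R_x\in\mathcal R$ on which $\varphi$ is constant. Let $\eta,\varepsilon',\delta'\in(0,1)$. Take $m_0=\lceil 4N^2B^2/(\eta^2\delta')\rceil$ and $\lceil2m_0B^2/\varepsilon'\rceil$ sample executions. With probability at least $1-\delta'$, every answer is within $3\eta$ of $\varphi(x)$, and the prefixes on which Estimate abstains have total probability at most $\varepsilon'$.*

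*Proof.* Condition on the sample prefixes. By Chebyshev's inequality and a union bound, with probability at least $1-\delta'/2$ every set $R_x\cap R'$ with at least $m_0$ sample prefixes has average within $\eta$ of $\varphi(x)$. If $x$ passes the first test, $R_x$ is then an admissible choice. For any admissible $R$, taking $R'=R_x$ gives $|\mathrm{avg}(R)-\varphi(x)|\le3\eta$.

By Chebyshev's inequality again, with probability at least $1-\delta'/2$ every intersection of probability at least $\varepsilon'/B^2$ has at least $m_0$ sample prefixes. The other intersections have total probability at most $\varepsilon'$. ∎

The predictor is trained in stages $t=0,\dots,T$, with a new sample for every use of *Estimate*. Each use is restricted to prefixes on which no earlier use abstained. The predictor abstains beyond length $T$. Stage $t$ has two parts.

1. *Profile.* Let $\ell$ be the number of steps after position $t$. Using the regions of length $t$, estimate the mean of $\ell$. For each action $a$, also estimate the means of $[a_{t+1}=a]$ and $[a_{t+1}=a]\,(\ell-1)$. Declare $a$ enabled if its estimated probability exceeds $\gamma/2$. Divide the last two estimates to obtain $h$ at the $a$-successor, and round to obtain the profile of $v_t$.
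2. *Dataflow.* For each input $i$, go through $s=t-1,\dots,0$, keeping only prefixes for which no source of $i$ has been found yet. For each output $o$, estimate and round the indicator that output $o$ of step $s$ supplies input $i$ of step $t$. Here a member of $\mathcal R$ prescribes one region for $a_0\dots a_s$ and one for $a_0\dots a_t$.

### 3.3 Merging

**Algorithm 2** $Merge(S,S')$

Inputs: the predictor and two new samples $S$ and $S'$.
```
Prefixes x, x' of traces in S conflict if, for some contiguous piece y
    of a trace in S' (possibly empty), the predictor returns
    different profiles for xy and x'y.
Create one node for each class of non-conflicting prefixes.
Add the control arcs and the dataflow arcs that occur in S.
return the resulting workflow
```

The predictor reads from left to right. It returns nothing once it has abstained or has met an action that is not enabled.

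## 4 Hierarchical Decomposition

WILT never constructs a decomposition, but its analysis depends on one. Fix an $N$-bounded target and a decomposition of irregularity at most $\kappa$. Everything in this section holds for every $\xi$ and $\varepsilon$.

Consider a prefix that ends at a node $v$ other than the end. Let $F_1,\dots,F_d$ be the chain of frames from the root to the frame that has $v$ as a vertex. We treat $F_d$ as irregular whatever its shape. Let $k_j$ be the cost of $F_j$ if it is irregular, and 0 otherwise. Then $k=\sum_jk_j\le\kappa+1/\gamma$.

At the end of the prefix, each $F_j$ has one unfinished run. The *spine positions* are the visits to the own nodes of $F_j$ during that run, for $j=1,\dots,d$. They pass through the frames in order and have the following property.

> (S) If $p'$ is the first spine position at or after $p$, then $v_p\succeq v_{p'}$, and $v_{p'}$ does not occur at positions $p,\dots,p'-1$.

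Indeed, between spine positions, and before the first one, the execution only completes composites and enters frames of the chain. Composites have one outgoing arc, so this route is forced. None of the completed composites contains $v_{p'}$, because otherwise some frame would have a cycle of composites, from which its exit could not be reached.

By (S) and Lemma 1, a position off the spine has a higher level than the next spine position, and its node's successors have at least the level of that spine position. So anchors lie on the spine, and positions off the spine do not affect the context.

If $F_j$ is a loop, every node of its body has a higher level than its head. The last visit to the head is therefore an anchor, and all spine visits to the head lie in its link. This anchor is not open, because successors of body nodes lie in the body or are the head.

Call a link *plain* if all its spine positions visit the head of one regular frame, and this frame is either a loop or a branch whose head is an open anchor. In the second case the anchor is fresh.

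**Lemma 3** *There is $r=O(\kappa+\log N)$, with $r\ge\log N$, such that every such prefix has at most $r$ links that are not plain. Together these links contain at most $r$ distinct spine nodes, and at most $r$ distinct triples (spine node, next action, next spine node).*

*Proof.* Let $A_j$ be the expected number of runs of $F_j$ in an execution, and $Y_j\ge1$ the expected length of one run. Let $\theta_j$ be the value of $h$ at the node to which $F_j$ exits. Then $\theta_j$ is nondecreasing in $j$, and $h(w)-\theta_j$ is the expected time to leave $F_j$ from a node $w$ inside it. Regard $v$ as a last frame $F_{d+1}$ with $Y_{d+1}=1$. The expected time spent inside $F_j$ is $M_j=A_jY_j$, so
$$N\ge M_1\ge\dots\ge M_{d+1}\ge 1/N.\tag{1}$$

The ratio $A_{j+1}/A_j$ is 1 for a sequence and at most $1-\gamma$ for a branch. For an irregular frame it is at most $\gamma^{-k_j}$, because a shortest path from $F_{j+1}$ to the exit is followed with probability at least $\gamma^{k_j}$. Similarly, a spine node $w$ of an irregular frame reaches $F_{j+1}$ with probability at least $\gamma^{k_j}$, so $h(w)-\theta_j\ge\gamma^{k_j}Y_{j+1}$. The head $w$ of a regular frame has $h(w)-\theta_j=Y_j$. Put $j^*=j+1$ if $F_j$ is irregular and $j^*=j$ otherwise. Then every spine node $w$ of $F_j$ satisfies
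$$M_{j^*}\le\gamma^{-2k_j}A_j\,(h(w)-\theta_j).\tag{2}$$

*Branches whose head is not an anchor.* Let $F_j$ be such a branch, with head $u$. Let $w$ be the first later spine node with $g(w)\le g(u)$, and let $F_m$ be its frame. No loop lies strictly between $F_j$ and $F_m$: its head would have a level above $g(u)$ by the choice of $w$, and $w$ would be higher still. Moreover,
$$h(w)-\theta_m\le Y_j+1/K\le(1+\gamma/2)\,Y_j .$$
Let $b\ge1$ count the branches among $F_j,\dots,F_{m-1}$, and let $c=k_{j+1}+\dots+k_m$. By (2) and the bounds on the ratios,
$$M_{m^*}/M_j\le(1-\gamma)^b(1+\gamma/2)\,\gamma^{-2c}\le e^{-\gamma b/2}\gamma^{-2c}.$$
Apply this to the first such branch, then to the first one with index at least $m$, and so on. The index ranges overlap only at endpoints, and every such branch is counted in some $b$. Multiplying and using (1), the number of these branches is at most $(4/\gamma)(\ln N+k\ln(1/\gamma))$.

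*Branches whose head is an anchor that is not open.* Let $F_j$ be such a branch, with head $u$, and let $F_m$ be the next frame that is not a sequence. For at most $k$ values of $j$ the frame $F_m$ is irregular.

Otherwise $F_m$ is a branch or a loop, and its head has a successor $z$ on an arc that does not lead to $F_{m+1}$. Since $u$ is not open, $g(z)\ge g(u)$. Hence $h(z)-\theta_j\ge Y_j-1/K\ge Y_j/2$. A run of $F_j$ takes this arc with probability at least $\gamma^2$, and afterwards it cannot enter $F_{m+1}$. Therefore
$$M_{m+1}\le(1-\gamma^2/2)\,M_j .$$
Each ratio $M_{l+1}/M_l$ is involved in at most two of these inequalities. By (1), there are at most $(8/\gamma^2)\ln N$ of them.

*Counting links.* A link has only one anchor. So a link that is not plain contains one of the branch heads just counted, or a spine position of an irregular frame. An irregular frame $F_j$ has at most $k_j$ anchors, so its spine positions meet at most $k_j+1$ links. Any other spine node in such a link is the node at its anchor.

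Finally, the spine uses only one arc of each regular head. Each arc of $F_j$ gives at most two triples, according to whether the run of $F_{j+1}$ that follows it, if any, is completed or unfinished. All three counts are thus $O(k+\log N)$. ∎

**Lemma 4** *For each $t$ there are $N^{O(r)}$ nonempty regions. Every prefix lies in a region whose members all end at the same node.*

*Proof.* There are $O(N)$ levels, and hence $O(N)$ link indices, so there are $N^{O(r)}$ guides.

A context is determined by $v$ and the sequence of arcs taken at spine positions. A regular frame contributes at most one arc, which is fixed by $v$. Repeating the arc of a loop does not change the context. Among the arcs of irregular frames, we may keep only the last two uses of each. Anchors and openness depend only on last uses. Freshness of an open anchor $i$ depends on the last position $p<i$ with $g_p\le g_i$, and the arc taken at $p$ can be used again only at $i$. So there are at most $N(k+1)^{2k}=N^{O(r)}$ contexts.

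For the second claim, take a prefix $x$. If it ends at the end node, its last level is 0, which identifies the node. Otherwise build a guide from its links that are not plain. The states are their spine nodes, with their levels, and the transitions are the triples of Lemma 3. Each such link gets a demand naming its first and last spine nodes. By (S) and Lemma 1, $x$ meets these demands.

Let $y$ be in the same region. We show, link by link, that $x$ and $y$ have the same node at each anchor. The link begins at the same node $z$ in both, since $z$ is the start or is determined by the previous anchor and the action in the context.

If the link is not plain in $x$, then by (S) and Lemma 1 every seek in $y$ lands on the node that its state names. The demand therefore fixes the node at the anchor.

If the link is plain with head $w$, then $z\succeq w$. So the first position of level $g(w)$ in the link of $y$ is a visit to $w$. For a branch, freshness makes this position the anchor. For a loop, $y$ cannot take the exit arc within the link, because the exit has a lower level. The body has higher levels, so the anchor is again a visit to $w$. ∎

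For exact recovery we must exclude differences between nodes that appear only with exponentially small probability. Take a random walk from $u$, and follow the same actions from $u'$. A *clash* occurs when the two current nodes have different profiles. Until then, both have the same enabled actions. Let $\Delta(u,u')$ be the probability of a clash, and call the nodes *equivalent* if it is 0. This is an equivalence relation, and it is preserved by taking the same action from both nodes.

**Lemma 5** *There is $\tau=2^{-O(r^2)}$ such that inequivalent nodes have $\Delta(u,u')\ge\tau$.*

*Proof.* Let $y$ be an action sequence whose first clash is at its last position. We may assume $y$ is nonempty. Choose prefixes $x$ and $x'$ ending at $u$ and $u'$, and compare $xy$ with $x'y$ from these nodes on. The levels agree everywhere, and the profiles agree before the last position. So the two paths have the same anchors, with the same openness, and the same links. The first of these links may be truncated.

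Call a link *free* if it is not the first and is plain for both paths. Its two heads are both loop heads or both branch heads, since only the latter are open. At most $2r+1$ links are not free. Group the links into maximal stretches that are free or not free. There are $O(r)$ stretches. Let $P$ and $P'$ be the pairs of nodes at the first and last positions of a stretch. We bound $\Delta(P)$ in terms of $\Delta(P')$.

*A free stretch.* Let $w_1,\dots,w_s$ be the heads on the first path, with $w_1$ in $F_j$ and $w_s$ in $F_m$. Let $Z$ be the set of all paths of the following form. Start at the first node of $P$ and go to the first visit of $w_1$. If $w_1$ heads a loop, perform any number of complete iterations. Take the arc that $y$ takes at $w_1$, and continue in the same way, stopping at a visit to $w_s$.

The chosen visits are the anchors of such a path, so the path has only one description of this form. In the total probability $\omega$ of the paths in $Z$, each frame $F_l$ with a head among $w_1,\dots,w_{s-1}$ therefore contributes the factor $A_{l+1}/A_l$. The head $w_s$ contributes at least 1. All other frames between $F_j$ and $F_m$ are sequences or irregular. Hence
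$$\omega\ge\gamma^{k}A_m/A_j\ge\gamma^k/N^2 .$$

On a path of $Z$ without a clash, the second walk has the same levels as the first. By Lemma 1 it reaches its own heads at the same times, so the pair finishes at $P'$. From any node, the expected number of visits to $w_s$ is at most $N$. So $\omega\le N\Delta(P)+N\pi$, where $\pi$ is the probability of reaching $P'$ without a clash. Since $\Delta(P)\ge\pi\Delta(P')$, we get
$$\Delta(P)\ge\frac{\gamma^k}{2N^3}\,\Delta(P').$$

*A stretch that is not free.* The *target* of a path at a position is its node at the first spine position from there on. List the positions of the stretch that are on the spine of at least one path, and let $\sigma_1,\dots,\sigma_s$ be the pairs of targets there. At such a position, a path is at its target exactly when that target has the maximum of the two target levels.

A pair $(z,z')$ *fits* $(w,w')$ if $z\succeq w$ and $z'\succeq w'$. Let $\Delta^*(\sigma)$ be the least value of $\Delta$ on pairs that fit $\sigma$.

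Start from a pair that fits $\sigma_i$, and walk until the level is at most the maximum target level. Unless a clash occurs, Lemma 1 puts each walk whose target has that level at its target, while a walk with a lower target has not yet reached it. For $i<s$, the action that $y$ takes next is then chosen with probability at least $\gamma$, and the resulting pair fits $\sigma_{i+1}$. So $\Delta^*(\sigma_i)\ge\gamma\Delta^*(\sigma_{i+1})$.

We have $\sigma_s=P'$, and its two nodes have the same level, so $\Delta^*(\sigma_s)\ge\Delta(P')$. Also $P$ fits $\sigma_1$. Removing cycles from the list gives $\Delta(P)\ge\gamma^{e}\Delta(P')$, where $e$ is the number of distinct pairs in it.

*Combining the stretches.* By Lemma 3, each path has at most $3r+1$ spine nodes in links that are not free. Different stretches share none of them, because the frame of a free link separates them in the chain. So the exponents $e$ sum to at most $(3r+1)^2$. Passing from one stretch to the next costs a factor $\gamma$, and the final pair has $\Delta=1$. The product of all factors is $2^{-O(r^2)}$. ∎

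## 5 Theoretical Results

We now state the guarantees of WILT. The time bounds also bound the number of executions used.

**Theorem 1 (soundness)** *Let the target be $N$-bounded with irregularity at most $\kappa$. In time $N^{O(\kappa+\log N)}\,\mathrm{poly}(1/\varepsilon,1/\delta)$, WILT builds a predictor that has the following properties with probability at least $1-\delta$.*

- *On every prefix for which it answers, it gives the correct profile, including the exact set of enabled actions. It also gives the correct source of every input of the last action.*
- *It abstains somewhere on a random execution with probability at most $\varepsilon$.*

*Proof.* There are at most $2N/\gamma$ numbers $Kh(u)+\xi$ and $Qp+\xi$. With probability at least $1-\delta/2$, all of them are at distance at least $\delta\gamma/(8N)$ from the integers. Since $p\ge\gamma$ and $h\le N$, there is $\eta=1/\mathrm{poly}(N,T,1/\delta)$ such that estimates within $3\eta$ give the exact profile and the exact indicators.

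There are $J=\mathrm{poly}(N,T)$ uses of *Estimate*. Give each the parameters $\varepsilon'=\varepsilon/(2J)$ and $\delta'=\delta/(2J)$. We argue by induction over the uses. Suppose that all earlier ones satisfy Lemma 2. Then the regions computed for the remaining prefixes are the true regions, and they are independent of the new sample.

In the profile part, the mean of each label depends only on $v_t$. Its second moment is at most
$$\mathrm E\,\ell^2\le2\sum_{i\ge0}\mathrm E\,(\ell-i)^+\le2N\sum_{i\ge0}\Pr(\ell>i)\le2N^2 .$$
In the dataflow part, no step after $s$ supplies the input. So the label is 1 exactly when the dataflow has an arc $(v_s,v_t)$ labeled $o\Rightarrow i$, which depends only on $v_s$ and $v_t$. In both parts, Lemma 4 gives the hypothesis of Lemma 2 with $B=N^{O(r)}$. This completes the induction.

The abstentions of *Estimate* have total probability at most $\varepsilon/2$. By Markov's inequality, a walk from any node ends within $2N$ steps with probability at least $1/2$. So an execution exceeds length $T$ with probability at most $\varepsilon/2$.

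The regions containing a prefix are found by trying all guides. Training and evaluation therefore take time polynomial in $B$, $T$ and the sample sizes. ∎

**Theorem 2 (exact rediscovery)** *Let the target be $N$-bounded with irregularity at most $\kappa$. With probability at least $1-\delta$, and in time*
$$2^{O(\kappa^2)}\,N^{O(\log N)}\,\mathrm{poly}(1/\delta),$$
*WILT outputs a deterministic control flow that has exactly the traces of the target and no more nodes. If the target is also witty, and each of its dataflow arcs is used with probability at least $1/N$, then the output workflow is isomorphic to the target.*

*Proof.* Take $|S|=O(N\log(N/\delta))$. With probability at least $1-\delta/4$, $S$ contains every control arc, and every dataflow arc that is used with probability at least $1/N$. Train the predictor with failure probability $\delta/4$ and $\varepsilon=\delta\tau/(32|S|)$.

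Let $\alpha(x)$ be the probability that the predictor abstains somewhere on an execution, given that the execution begins with $x$. Along a random execution, $\alpha$ is a martingale that starts at a value of at most $\varepsilon$. By Doob's maximal inequality, with probability at least $1-\delta/4$ every prefix in $S$ has $\alpha\le\tau/8$. In particular the predictor never abstains on $S$.

Prefixes that end at equivalent nodes never conflict, since all answers are correct. Now let prefixes $x,x'$ in $S$ end at inequivalent nodes $u,u'$. Consider the continuations $y$ that end at their first clash. None is a prefix of another, and by Lemma 5 they have total probability at least $\tau$ from $u$.

Those with an abstention on $xy$ account for at most $\tau/8$. Each of the others has length at most $T$, and along it the two walks have the same rounded probabilities. So its probability from $u$ is at most $(1+1/(\gamma Q))^T<2$ times its probability from $u'$. Abstentions on $x'y$ thus account for at most a further $\tau/4$.

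A random execution therefore contains a witness of the conflict with probability at least $\tau/(2N)$. With $|S'|=O((N/\tau)\log(|S|T/\delta))$, all conflicts are witnessed with probability at least $1-\delta/4$.

The output control flow is then the quotient of the target by equivalence, which has the same traces. The time is $2^{O(r^2)}\mathrm{poly}(1/\delta)$, which is the stated bound.

Finally, suppose that two distinct nodes are equivalent, and follow the same actions from both to the end. At the last position where the paths differ, two nodes with the same action have a common successor. This is impossible in a witty workflow. For a witty target the classes are therefore single nodes, and $S$ supplies exactly its dataflow arcs. ∎

## 6 Lower Bounds

A *statistical query* of tolerance $\zeta$ returns the mean of a $[-1,1]$-valued function of a random execution, with error at most $\zeta$. The next theorem applies the parity argument of Blum *et al.* [1994] to workflows.

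**Theorem 3** *There is $c>0$ such that the following holds for all large $N$ and all $\kappa\le\sqrt N$. Suppose a learner uses only statistical queries of tolerance at least $N^{-c(\kappa+\log N)}$, and achieves the guarantee of Theorem 1 or Theorem 2 with $\varepsilon=\delta=1/10$. Then it makes at least $N^{c(\kappa+\log N)}$ queries.*

*Proof.* For a set $I\subseteq\{1,\dots,m\}$ of size $s$, consider the traces $a\,b_1\,a\,b_2\dots a\,b_m\,a\,b$. The $b_i$ are fair bits, and $b$ is the parity of those with $i\in I$. We realize these traces in two ways.

In the first, each $i\notin I$ is a branch between two steps, and each $i\in I$ is a branch between two copies of the remaining workflow. This is structured and $O(m2^s)$-bounded. Take $s=\lfloor\log_2m\rfloor$ and $m=\Theta(\sqrt N)$.

In the second, we keep one copy of each position for each value of the parity so far. The nodes that choose the bits in $I$ form one frame of cost at most $4s$, and everything else lies in structured composites. This is $O(m)$-bounded. Take $s=\lfloor\kappa/4\rfloor$ and $m=\Theta(N)$.

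The larger of the two families has $\binom ms=N^{\Omega(\kappa+\log N)}$ members. Answer each query $\psi$ as if $b$ were an independent fair bit. The error for the target $I$ is the Fourier coefficient at $I$ of $(\psi(\cdot,0)-\psi(\cdot,1))/2$. By Parseval's identity, it exceeds $\zeta$ for at most $\zeta^{-2}$ targets.

Two distinct parities disagree on half of all inputs, so one output can succeed for only one target. With $q$ queries, the success probability on a random target is thus at most $(q\zeta^{-2}+1)/\binom ms$, which gives the claim. ∎

The first construction also works with any Boolean function in place of parity. So a miner of any kind that rediscovers $N$-bounded structured workflows in time $N^{o(\log N)}$ would learn functions of $\log m$ out of $m$ uniform bits in time $m^{o(\log m)}$. The algorithm of Valiant [2015] for that problem takes time $m^{\Theta(\log m)}$.

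WIT, by contrast, needs exponentially many random executions even on its own class.

**Theorem 4** *For $m$ divisible by 3, there is a witty, structured, $O(m)$-bounded workflow with $2^m$ traces that has the following property. Given at most $2^{m/6}/2$ random executions, WIT outputs, with probability at least $3/4$, a workflow with no trace outside the sample.*

*Proof.* Take a sequence of $m$ fair choices, with traces $a\,b_1\dots a\,b_m$. Give every action one input and one output, and let the dataflow arcs copy the control arcs.

With probability at least $3/4$, the sampled bit strings have pairwise distinct first thirds and pairwise distinct last thirds. Glue the traces along their common prefixes and suffixes, and again let the dataflow copy the control flow. The resulting workflow $G$ has exactly the sampled traces.

In both the target and $G$, nodes with a common predecessor or successor have distinct actions. Also, no arc goes from a node with several successors to a node with several predecessors. The context axioms of [Yaman *et al.*, 2009] are therefore satisfied by identifying only the arcs that leave one node or enter one node, and no nodes. So both workflows are witty.

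Theorem 2 of that paper states that, given productions of a witty workflow, WIT returns a workflow whose productions all belong to it. Apply this to $G$. ∎

## 7 Related Work

WIT belongs to the line of work on reversible languages begun by Angluin [1982]. The best known rediscovery guarantee for hierarchical models is that of the Inductive Miner [Leemans *et al.*, 2013]. It covers concurrency, which we do not, but it excludes duplicate actions. Its recent data-aware version [Ferreira *et al.*, 2026] also partitions the set of actions at each level of the hierarchy. Lu *et al.* [2016] separate duplicates by a heuristic comparison of their surroundings. Bex *et al.* [2010] learn deterministic regular expressions in which each symbol occurs a bounded number of times.

The closest results concern probabilistic deterministic automata. These can be identified in the limit [Carrasco and Oncina, 1999], but learning them efficiently is as hard as learning noisy parity [Kearns *et al.*, 1994]. The second construction in Theorem 3 follows that reduction. Clark and Thollard [2004] give an algorithm that is polynomial in the inverse distinguishability of the states, and Balle *et al.* [2013] study this dependence further. Spectral methods depend on singular values instead [Hsu *et al.*, 2012].

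These algorithms allow rare nodes and arbitrary probabilities. Their bounds can be exponential on our class, however. If the two sides of a branch each make $m$ fair choices before they differ, then no string or prefix separates them by more than $2^{-m}$.

Several of our tools are borrowed. The relation $\succeq$ is post-dominance [Ferrante *et al.*, 1987], and frames are single-entry single-exit fragments [Vanhatalo *et al.*, 2009]. Irregularity is a relative of McCabe's [1976] essential complexity. Quantities that decrease in expectation at each step are standard in termination proofs [Chakarov and Sankaranarayanan, 2013]. Predictors that may abstain but never err go back to Rivest and Sloan [1988]. *Estimate* uses a selection rule in the style of Lepski [1990], and rounding after a random shift appears in [Saks and Zhou, 1999]. The logarithmic exponent parallels the decision tree algorithm of Ehrenfeucht and Haussler [1989], where the variables have known positions. In a trace those positions are hidden, and Lemmas 3 and 4 are what locate them.

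## 8 Conclusions

We presented WILT, which infers the context of a step from the expected remaining length of the execution. For $N$-bounded structured workflows of any depth and with any duplicates, it recovers the exact set of traces in quasi-polynomial time and predicts the dataflow soundly. No statistical query algorithm has an exponent of smaller order.

The result is theoretical, and WILT has not been implemented. Its bounds assume independent choices that are not too lopsided, and they depend on the probability of the rarest node. Loops tested after their body count towards $\kappa$, so the $N^{O(\log N)}$ bound allows only $O(\log N)$ of them in one nest. An explicit dataflow graph is guaranteed only for witty targets whose dataflow arcs are not rare. Removing these restrictions and adding parallel branches remain open.

## References

[Angluin, 1982] D. Angluin. Inference of reversible languages. *J. ACM*, 29(3), 1982.

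[Balle *et al.*, 2013] B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theor. Comput. Sci.*, 473, 2013.

[Bex *et al.*, 2010] G. J. Bex, W. Gelade, F. Neven, and S. Vansummeren. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Trans. Web*, 4(4), 2010.

[Blum *et al.*, 1994] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[Carrasco and Oncina, 1999] R. C. Carrasco and J. Oncina. Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theor. Inform. Appl.*, 33(1), 1999.

[Chakarov and Sankaranarayanan, 2013] A. Chakarov and S. Sankaranarayanan. Probabilistic program analysis with martingales. In *CAV*, 2013.

[Clark and Thollard, 2004] A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 5:473–497, 2004.

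[Ehrenfeucht and Haussler, 1989] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 82(3), 1989.

[Ferrante *et al.*, 1987] J. Ferrante, K. J. Ottenstein, and J. D. Warren. The program dependence graph and its use in optimization. *ACM TOPLAS*, 9(3), 1987.

[Ferreira *et al.*, 2026] M. Ferreira, I. Lynce, R. Martins, and A. Gianola. Data-aware Inductive Miner (extended version). arXiv:2612.11704, 2026.

[Hsu *et al.*, 2012] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78(5), 2012.

[Kearns *et al.*, 1994] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

[Leemans *et al.*, 2013] S. J. J. Leemans, D. Fahland, and W. M. P. van der Aalst. Discovering block-structured process models from event logs: A constructive approach. In *Petri Nets*, 2013.

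[Lepski, 1990] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35(3), 1990.

[Lu *et al.*, 2016] X. Lu, D. Fahland, F. J. H. M. van den Biggelaar, and W. M. P. van der Aalst. Handling duplicated tasks in process discovery by refining event labels. In *BPM*, 2016.

[McCabe, 1976] T. J. McCabe. A complexity measure. *IEEE Trans. Softw. Eng.*, 2(4), 1976.

[Rivest and Sloan, 1988] R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

[Saks and Zhou, 1999] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 58(2), 1999.

[Valiant, 2015] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

[Vanhatalo *et al.*, 2009] J. Vanhatalo, H. Völzer, and J. Koehler. The refined process structure tree. *Data Knowl. Eng.*, 68(9), 2009.

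[Yaman *et al.*, 2009] F. Yaman, T. Oates, and M. Burstein. A context driven approach for workflow mining. In *IJCAI*, 2009.
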